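# CONVERGENCE OF VISCOSITY ITERATIVE SCHEMES FOR NONEXPANSIVE SEMIGROUPS WITHOUT UNIFORM ASYMPTOTIC REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{T(t):t\ge0\}$ be a nonexpansive semigroup with a common fixed point on a closed convex subset $C$ of a Banach space $E$, and let $f:C\to C$ be a contraction. We study the schemes
$$x_t=\lambda_tf(x_t)+(1-\lambda_t)T(t)x_t,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T(t_n)x_n,$$
where $\lambda_t\to0$ as $t\to\infty$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $t_n\to\infty$. Both converge strongly if each individual orbit is asymptotically regular and $E$ is either uniformly smooth, or reflexive with a weakly sequentially continuous duality mapping. Suppose in addition that $E$ is uniformly convex with Opial's condition in the first case, or strictly convex in the second. Then weak asymptotic regularity suffices, and it is necessary for the explicit scheme to converge to a common fixed point for all data.

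**Key Words and Phrases:** Viscosity iterative scheme, nonexpansive semigroup, asymptotic regularity, uniformly smooth space, Opial's condition, variational inequality.

**2020 Mathematics Subject Classification:** 47H20, 47H09, 47J26.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E$, and $\{T(t):t\ge0\}$ is a *nonexpansive semigroup* on $C$. This means that each $T(t):C\to C$ is nonexpansive, $T(0)=I$, $T(s+t)=T(s)T(t)$, and the orbits are continuous. We always assume that the set $F$ of common fixed points is nonempty.

For a contraction $f:C\to C$ with constant $k<1$, consider
$$x_t=\lambda_tf(x_t)+(1-\lambda_t)T(t)x_t,\qquad t>0,\tag{1.1}$$
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T(t_n)x_n,\qquad x_0\in C.\tag{1.2}$$
The parameters $\lambda_t,\alpha_n\in(0,1)$ and $t_n\ge0$ are *admissible* if $\lim_{t\to\infty}\lambda_t=0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $t_n\to\infty$. For smooth $E$ with normalized duality mapping $J$, we say that **both schemes converge** if, for all $f$, $x_0$ and admissible parameters, $\{x_t\}$ and $\{x_n\}$ converge strongly to the unique $q\in F$ satisfying
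$$\langle q-f(q),J(q-z)\rangle\le0,\qquad z\in F.\tag{1.3}$$

The semigroup is *asymptotically regular* if $T(t+h)x-T(t)x\to0$ as $t\to\infty$ for each $x\in C$ and $h\ge0$. It is *weakly asymptotically regular* if this holds in the weak topology. It is *uniformly asymptotically regular* (u.a.r.) if the norm convergence is uniform for $x$ in bounded sets.

For a single mapping and constant $f$, these schemes were introduced in 1967 by Browder [4] and Halpern [10]. In 1980, Reich [18] carried Browder's theorem over to uniformly smooth spaces. The viscosity versions are due to Moudafi [15] and Xu [23].

In 2002, Domínguez Benavides, López Acedo and Xu [7] treated u.a.r. semigroups in uniformly smooth spaces, with constant $f$ and a further condition on $\{\alpha_n\}$. In 2005, Aleyner and Reich [1] did so in reflexive spaces with a uniformly Gâteaux differentiable norm and the fixed point property. (The recent preprint [17], which we do not use, asserts that property for all reflexive spaces.) In 2008, Song and Xu [20] obtained convergence of the viscosity schemes for u.a.r. semigroups in reflexive, strictly convex spaces with a uniformly Gâteaux differentiable norm.

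In 2010, Jung [12] proved that both schemes converge in reflexive spaces with a weakly sequentially continuous duality mapping, provided the semigroup is u.a.r. uniformly in $h$. Later work, such as [2], retains the u.a.r. hypothesis. Its role is to make the iterates approximate fixed points of every $T(h)$, and it excludes even the translation semigroups on $L^2$.

The linear theory suggests that much less is needed. By the Blum–Hanson theorem [3], extended to $\ell^p$ by Müller and Tomilov [16] and to further asymptotically smooth spaces by Lefèvre, Matheron and Primot [14], every subsequence of a weakly convergent orbit of a linear contraction has strongly convergent Cesàro means. Those proofs depend on linearity.

In this paper we remove the uniformity for nonlinear semigroups. First, in spaces with a uniformly Gâteaux differentiable norm, we give a condition on orbits which holds exactly when both schemes converge (Theorem 3.1). Then we show that asymptotic regularity implies this condition in all the spaces of [12] and in all uniformly smooth spaces (Theorem 3.3). Finally, we show that the condition is equivalent to weak asymptotic regularity in two classes: the strictly convex spaces among those of [12], and the uniformly convex, uniformly smooth spaces with Opial's condition (Theorem 3.5).

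## 2. Preliminaries

We refer to [6] for duality mappings. In a smooth space,
$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.1}$$
The norm is uniformly Gâteaux differentiable if and only if $J$ is norm-to-weak* uniformly continuous on the unit sphere, or equivalently on bounded sets. In a uniformly smooth space, $J$ is norm-to-norm uniformly continuous on bounded sets.

A *mean* is a positive linear functional $\mu$ on $\ell^\infty$ with $\mu(1)=1$. If the norm is uniformly Gâteaux differentiable, $\{y_n\}$ is bounded and $\psi(v)=\mu_n\|y_n-v\|^2$, then (2.1) gives
$$\psi(v+\theta x)=\psi(v)-2\theta\,\mu_n\langle x,J(y_n-v)\rangle+o(\theta).\tag{2.2}$$

Opial's condition says that $\liminf\|x_n-x\|<\liminf\|x_n-y\|$ whenever $x_n\rightharpoonup x\ne y$. We name two classes of spaces.

- $E$ is of **type (D)** if it is reflexive and has a weakly sequentially continuous duality mapping $J_\varphi$ for some gauge $\varphi$.
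- $E$ is of **type (O)** if it is uniformly convex, uniformly smooth and satisfies Opial's condition, or if it is strictly convex and of type (D).

Let $E$ be reflexive. A *family* $\xi=(\xi_i)$ in $E$ is indexed by a countable set carrying an ultrafilter, and is defined and bounded on a member of that ultrafilter. Taking limits along the ultrafilter, put
$$|\xi|=\lim_i\|\xi_i\|,\qquad \pi\xi=\text{weak-}\lim_i\xi_i .$$
Points of $E$ are regarded as constant families. Iterated limits are limits along a product ultrafilter. Bounded sets in separable reflexive spaces are weakly metrizable, so finitely many such limits can be realized along one sequence of indices. Hence sequential hypotheses on $E$ apply to families.

The identity in the first lemma is property $(m_r)$ of [13]. The computation behind it goes back to [9].

**Lemma 2.1.** *If $E$ is of type (D), then its norm is uniformly Gâteaux differentiable, and there is $r>1$ such that every family satisfies*
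$$|\xi|^r=\|\pi\xi\|^r+|\xi-\pi\xi|^r.\tag{2.3}$$

*Proof.* Let $x_n,y_n$ be unit vectors with $x_n-y_n\to0$. Every subsequence has a further subsequence along which they have a common weak limit. Thus $Jx_n-Jy_n=(J_\varphi x_n-J_\varphi y_n)/\varphi(1)$ is weak* null, which proves the first claim.

Let $\Phi(t)=\int_0^t\varphi$. From $\Phi(\|x+y\|)=\Phi(\|x\|)+\int_0^1\langle y,J_\varphi(x+ty)\rangle\,dt$ we get
$$\Phi(|\xi|)=\Phi(\|\pi\xi\|)+\Phi(|\xi-\pi\xi|).$$
In finite dimensions (2.3) is trivial. Otherwise $(\|\pi\xi\|,|\xi-\pi\xi|)$ takes every value in $[0,\infty)^2$. Replacing $\xi$ by $\lambda\xi$ shows that $t\mapsto\Phi(\lambda\Phi^{-1}(t))$ is additive, hence linear. So $\Phi/\Phi(1)$ is multiplicative and equals $t^r$. Since $\Phi'(0)=0$, we have $r>1$. □

**Lemma 2.2.** *Let $E$ be uniformly smooth or of type (D). For families $\xi=(\xi_i)$ and $\zeta=(\zeta_l)$, each with its own index set,*
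$$\lim_l|\xi+\zeta_l|^2\le|\xi+\pi\zeta|^2+o(|\zeta|)\qquad(|\zeta|\to0),$$
*uniformly for bounded $|\xi|$.*

*Proof.* In the uniformly smooth case, use
$$\|\xi_i+\zeta_l\|^2\le\|\xi_i+\pi\zeta\|^2+2\langle\zeta_l-\pi\zeta,J(\xi_i+\zeta_l)\rangle.$$
Replacing $J(\xi_i+\zeta_l)$ by $J\xi_i$ costs $o(|\zeta|)$ in the limit, and $\lim_l\lim_i\langle\zeta_l-\pi\zeta,J\xi_i\rangle=0$.

In type (D), (2.3) gives $\lim_l|\xi+\zeta_l|^r=|\xi+\pi\zeta|^r+|\zeta-\pi\zeta|^r$. Moreover $(a^r+b^r)^{2/r}=a^2+o(b)$ uniformly for bounded $a\ge0$. □

**Lemma 2.3.** *Let $E$ be of type (D) or (O), and let $M,c>0$. There is $\gamma=\gamma(M,c)>0$ such that the following hold for families on a common index set with $|\xi|,|\zeta|\le M$.*

(i) *If $\|\pi\xi\|\ge c$, then $|\xi-\pi\xi|\le|\xi|-\gamma$. Consequently, for every family, $\pi\xi$ is the unique minimizer of $x\mapsto|\xi-x|$, and $\lim_i\langle x,J(\xi_i-\pi\xi)\rangle=0$ for all $x\in E$.*

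(ii) *If $\|\pi\xi\|-\|\pi\zeta\|\ge c$, then $|\frac12(\xi+\zeta)|\le\max\{|\xi|,|\zeta|\}-\gamma$.*

(iii) *If $E$ is of type (O) and families $\chi^l$ satisfy $\max\{|\chi^l-\xi|,|\chi^l-\zeta|\}\to\frac12|\xi-\zeta|$, then $\pi\chi^l\to\frac12(\pi\xi+\pi\zeta)$ strongly.*

*Proof.* Since $\|\pi\,\cdot\|\le|\cdot|$, uniform convexity gives (ii) and (iii).

In type (D), put $a=\pi\xi$ and $b=\pi\zeta$. By (2.3) and convexity,
$$\frac{|\xi|^r+|\zeta|^r}2-\Big|\frac{\xi+\zeta}2\Big|^r\ge\frac{\|a\|^r+\|b\|^r}2-\Big(\frac{\|a\|+\|b\|}2\Big)^r,$$
which gives (ii). For (iii), let $\Delta(x)=\|x-a\|^r+\|x-b\|^r-2^{1-r}\|a-b\|^r\ge0$. In the same way,
$$\Delta(\pi\chi^l)\le|\chi^l-\xi|^r+|\chi^l-\zeta|^r-2^{1-r}|\xi-\zeta|^r\to0.$$
If $m$ is the weak limit of $\pi\chi^l$ along any free ultrafilter, (2.3) yields $\Delta(m)+2\lim_l\|\pi\chi^l-m\|^r=0$. Strict convexity gives $m=\frac12(a+b)$, and (iii) follows.

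In both types, $|\xi-\pi\xi|\le|\xi-x|$ for all $x\in E$. Applying (ii) to $\xi$ and $\xi-\pi\xi$ gives $|\xi-\pi\xi|\le|\xi-\frac12\pi\xi|\le|\xi|-\gamma$. The last claim of (i) follows from (2.2). □

The Hilbert space form of the next lemma is classical; see [5].

**Lemma 2.4.** *Let $E$ be of type (D) or (O). An orbit whose weak subsequential limits at infinity lie in $F$ converges weakly. If the semigroup is weakly asymptotically regular, every orbit converges weakly to a point of $F$.*

*Proof.* Let $T(\sigma_i)x\rightharpoonup w$ with $\sigma_i\to\infty$. If $w\in F$, it is the unique minimizer on $F$ of $z\mapsto\lim_{t\to\infty}\|T(t)x-z\|$. This proves the first claim.

Under weak asymptotic regularity, $\xi^s=(T(\sigma_i+s)x)$ has weak limit $w$ for every $s\ge0$. Hence $|\xi^{s+h}-w|\le|\xi^{s+h}-T(h)w|\le|\xi^s-w|$. If $T(h)w\ne w$, Lemma 2.3(i) gives $|\xi^{s+h}-w|\le|\xi^s-w|-\gamma$ for all $s$, which is impossible. □

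Weak asymptotic regularity also implies that $F$ is the fixed point set of $T(1)$. Indeed, if $T(1)z=z$, then $T(h)z-z=T(n+h)z-T(n)z\rightharpoonup0$.

In the last two lemmas, $S:C\to C$ is nonexpansive with fixed point set $F(S)\neq\emptyset$, $u\in C$, and $z_\lambda=\lambda u+(1-\lambda)Sz_\lambda$. The second adapts the Banach limit argument of [19].

**Lemma 2.5** (Reich [18]). *If $E$ is uniformly smooth, then the strong limit $Qu=\lim_{\lambda\to0}z_\lambda$ exists. The mapping $Q$ is a nonexpansive retraction onto $F(S)$, and $\langle u-Qu,J(z-Qu)\rangle\le0$ for $z\in F(S)$.*

**Lemma 2.6.** *Let the norm be uniformly Gâteaux differentiable, let $z_\lambda\to q$ as $\lambda\to0$, and let $\psi$ be as in (2.2). If $\psi(Sv)\le\psi(v)$ for all $v\in C$, then $\mu_n\langle u-q,J(y_n-q)\rangle\le0$.*

*Proof.* By (2.1),
$$0\ge\psi(Sz_\lambda)-\psi(z_\lambda)\ge\frac{2\lambda}{1-\lambda}\,\mu_n\langle u-z_\lambda,J(y_n-z_\lambda)\rangle.$$
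Divide by $\lambda$ and let $\lambda\to0$. □

## 3. Main results

Our condition says that an orbit which often returns to a ball around $v$ must end up in almost the same ball around a certain fixed point.

> **(R)** There is a nonexpansive retraction $P:C\to F$ such that, for every $v\in C$, bounded $B\subset C$ and $\varepsilon>0$, some integer $N\ge1$ satisfies
> $$\|T(s_N)x-Pv\|\le\max_{1\le j\le N}\|T(s_j)x-v\|+\varepsilon\tag{3.1}$$
> for all $x\in B$ and all $0\le s_1<\dots<s_N$ with gaps $s_{j+1}-s_j\ge N$.

**Theorem 3.1.** *Let $E$ have a uniformly Gâteaux differentiable norm, and let $\{T(t)\}$ be a nonexpansive semigroup on $C$ with $F\ne\emptyset$. The following are equivalent.*

(i) *Condition (R) holds.*

(ii) *Both schemes converge.*

(iii) *For all constant $f$, all $x_0$ and all admissible parameters, (1.2) converges strongly to a point of $F$.*

*Proof.* Clearly (ii) implies (iii). Steps 1–3 prove that (i) implies (ii). Adding the inequalities for two solutions shows that (1.3) has at most one.

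**Step 1.** Let $S_n:C\to C$ be nonexpansive mappings fixing $F$ pointwise, and let $y_n=\beta_nf(y_n)+(1-\beta_n)S_ny_n$ with $\beta_n\in(0,1)$, $\beta_n\to0$. Since $I-S_n$ is accretive, for $z\in F$ we have
$$\langle y_n-f(y_n),J(y_n-z)\rangle\le0,\qquad(1-k)\|y_n-z\|^2\le\langle f(z)-z,J(y_n-z)\rangle.\tag{3.2}$$
So $\{y_n\}$ is bounded and $y_n-S_ny_n\to0$. We show that $\{y_n\}$ converges to a solution of (1.3) provided that
$$\limsup_n\big(\|y_n-Pv\|-\|y_n-v\|\big)\le0,\qquad v\in C.\tag{3.3}$$

We follow the minimization method of [18, 22]. Put $\psi(v)=\lim_n\|y_n-v\|^2$ along any free ultrafilter. For $0<\varepsilon<1$, Ekeland's principle [8] on the complete space $F$ gives $z\in F$ with $\psi(z)\le\inf_F\psi+1$ and $\psi(z)\le\psi(z')+\varepsilon\|z-z'\|$ for all $z'\in F$. Taking $z'=Pv$ gives
$$\psi(z)\le\psi(v)+\varepsilon\|z-v\|,\qquad v\in C.$$
Put $v=z+\theta(f(z)-z)$ and let $\theta\downarrow0$. By (2.2) and (3.2), $2(1-k)\psi(z)\le\varepsilon\|f(z)-z\|$. These points $z$ stay bounded, so $\inf_F\psi=0$.

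Since $\|z-z'\|\le\psi(z)^{1/2}+\psi(z')^{1/2}$, a minimizing sequence converges to some $q\in F$ with $\psi(q)=0$. By (3.2), $q$ solves (1.3). As the ultrafilter was arbitrary, $y_n\to q$.

**Step 2.** We show that $x_t\to q$. Let $\sigma_n\to\infty$, $y_n=x_{\sigma_n}$ and $S_n=T(\sigma_n)$. For each fixed $j$ we have $T(j\sigma_n)y_n-y_n\to0$. Thus (3.1) with $x=y_n$ and $s_j=j\sigma_n$ gives (3.3), and Step 1 applies.

Put $u=f(q)$. Condition (3.3) is automatic when $S_n=P$. Hence Step 1, applied to the constant contraction $u$, also shows that $z_\lambda=\lambda u+(1-\lambda)Pz_\lambda$ tends to $q$.

**Step 3.** We show that $x_n\to q$. Let $y_0=x_0$ and $y_{n+1}=\alpha_nu+(1-\alpha_n)T(t_n)y_n$. This sequence is bounded. As in Suzuki [21], it suffices to prove $y_n\to q$, because
$$\|x_{n+1}-y_{n+1}\|\le(1-(1-k)\alpha_n)\|x_n-y_n\|+k\alpha_n\|y_n-q\|.$$
Put $w_{m,n}=\alpha_n\prod_{i=n+1}^m(1-\alpha_i)$. Along any free ultrafilter, $\mu(a)=\lim_m\sum_{n\le m}w_{m,n}a_n$ defines a mean which vanishes on finite sets. Iterating (2.1) gives, along that ultrafilter,
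$$\lim_m\|y_{m+1}-q\|^2\le2\mu_n\langle u-q,J(y_{n+1}-q)\rangle.$$
By Lemma 2.6 with $S=P$, it is enough to show, for all $v\in C$ and $\varepsilon>0$, that $\mu$ vanishes on
$$A=\{n:\|y_{n+1}-Pv\|>\|y_{n+1}-v\|+\varepsilon\}.$$

Let $M>0$ bound $\|u-T(t_n)y_n\|$ and $\|y_n-Pv\|$, and put $\delta=\varepsilon/(16M)$. Take $N$ from (R) for $v$, $\{y_n\}$ and $\varepsilon/4$. Choose $n_0$ such that $t_n\ge N$ and $\alpha_n\le\delta$ for $n\ge n_0$. Split the integers $n\ge n_0$ into consecutive blocks, on each of which $\sum\alpha_n\in[\delta,2\delta]$.

On a block starting at $a$, the points $e_n=T(t_{a+1}+\dots+t_n)y_{a+1}$ satisfy $\|y_{n+1}-e_n\|\le\varepsilon/8$. If $n_1<\dots<n_N$ belong to this block and to $A$, then (3.1) gives
$$\|e_{n_N}-Pv\|\le\max_j\|e_{n_j}-v\|+\varepsilon/4\le\|e_{n_1}-Pv\|-\varepsilon/2 .$$
Since $\|e_n-Pv\|$ is nonincreasing, each block contains at most $K=N(2M/\varepsilon+1)$ points of $A$. If $n$ lies $i$ blocks before $m$, then $w_{m,n}\le\alpha_n\exp(-(i-1)\delta)$. Therefore
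$$\mu(1_A)\le K\sup_{n\ge n_0}\alpha_n\sum_{i\ge0}\exp(-(i-1)\delta),$$
and the right side tends to $0$ as $n_0\to\infty$.

**Step 4.** We show that (iii) implies (i). Let $Pv$ be the limit of (1.2) for $f\equiv v$, $x_0=v$ and the reference parameters $(\alpha_n,t_n)=(1/(n+2),n)$. Then $P$ is a nonexpansive retraction onto $F$.

Suppose that, for some $v,B,\varepsilon$, inequality (3.1) fails for every $N$, at a point $x^N\in B$ and times $s^N_j$. Denote the maximum in (3.1) by $\rho_N$. For $N=2,3,\dots$ in turn, list first the pairs $(N^{-1/2},s^N_{j+1}-s^N_j)$, $1\le j<N$, and then the reference pairs with $N\le n\le N^2$. These parameters are admissible, and the iterates for $f\equiv v$ are bounded.

During the first list, the distance $d_j$ from the current iterate to $T(s_j^N)x^N$ satisfies
$$d_{j+1}\le N^{-1/2}\rho_N+(1-N^{-1/2})d_j.$$
So $d_N\le\rho_N+o(1)$, and the iterate ends at distance at least $\varepsilon-o(1)$ from $Pv$. During the second list, the distance to the reference sequence is multiplied by at most $(N+1)/(N^2+2)$, so the iterate ends within $o(1)$ of $Pv$. This contradicts (iii). □

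**Remark 3.2.** If every orbit converges strongly, then (R) holds with $Pv=\lim_tT(t)v$, since $\|T(s_N)x-T(s_N-s_1)v\|\le\|T(s_1)x-v\|$. The regularity hypothesis of [12] forces such convergence. So Theorem 3.1 and Lemma 2.1 already contain Theorems 3.1 and 3.3 of [12].

We now require neither uniformity nor strong convergence of orbits.

**Theorem 3.3.** *Let $E$ be uniformly smooth, or reflexive with a weakly sequentially continuous duality mapping. If $\{T(t)\}$ is an asymptotically regular nonexpansive semigroup on $C$ with $F\ne\emptyset$, then both schemes converge.*

*Proof.* Let $Vv$ be the weak limit of $(T(i)v)_{i\in\mathbb N}$ along a fixed free ultrafilter. In type (D), put $P=V$, which maps into $F$ by Lemma 2.4. In the uniformly smooth case, put $P=QV$, where $Q$ is given by Lemma 2.5 for $S=T(1)$. In both cases $P$ is a nonexpansive retraction onto $F$.

We verify (R). Fix $v$ and $\varepsilon$, translate so that $Pv=0$, and put $D=\|v\|$.

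**Step 1.** We show that there are $\theta,\eta\in(0,1)$ with the following property. For every $a\in\mathbb N$ there is an integer $b(a)\ge a$ such that, whenever $w\in C$, $\|w\|\le D$ and $\|w-T(1)w\|\le\eta$, some integer $i\in[a,b(a)]$ satisfies
$$\|(1-\theta)w+\theta T(i)v\|^2\le(1-\theta)\|w\|^2+\theta\varepsilon^2.\tag{3.4}$$

For small $\eta$, all such $w$ satisfy $\langle Vv,Jw\rangle\le\varepsilon^2/8$. In type (D) this holds because $Vv=0$. In the uniformly smooth case, failure would give a bounded approximate fixed point sequence of $T(1)$ contradicting Lemma 2.6 with $u=Vv$. Hence, for small $\theta$,
$$\langle Vv,J((1-\theta)w+\theta Vv)\rangle\le\varepsilon^2/4.$$
By Lemma 2.2 and (2.1), we can fix $\theta$ so small that every sequence $\{w_n\}$ of such points satisfies
$$\lim_i\lim_n\|(1-\theta)w_n+\theta T(i)v\|^2\le(1-\theta)\lim_n\|w_n\|^2+\tfrac34\theta\varepsilon^2 .$$
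If $b(a)$ did not exist, we could choose $w_n$ violating (3.4) for all $i\in[a,n]$, contrary to this inequality.

**Step 2.** Consider $x\in C$ and times $s_1<\dots<s_N$, and put $\rho=\max_j\|T(s_j)x-v\|$. Say that $w\in C$ *shadows* $(c,H)$ if $\|w\|\le D$ and
$$\|T(c+l)x-w\|\le\rho+\varepsilon,\qquad l=0,1,\dots,H.$$
The points shadowing $(c,H)$ form a convex set. We record three facts, whose constants do not depend on $x$, $N$ or the times.

(a) If $w$ shadows $(c,H)$ and $c'\ge c$, then $T(c'-c)w$ shadows $(c',H)$ and has norm at most $\|w\|$.

(b) For each $H$ there is $a(H)$ such that $T(i)v$ shadows $(s_j+i,H)$ for all $i\ge a(H)$ and all $j$. This follows from asymptotic regularity at $v$, since
$$\|T(s_j+i+l)x-T(i)v\|\le\rho+\|T(i+l)v-T(i)v\|.$$

(c) There is $h\in\mathbb N$ such that, if $w$ shadows $(c,H)$ with $H\ge h$, then some $w'$ shadows $(c+h,H-h)$ and satisfies $\|w'\|\le\|w\|$ and $\|w'-T(1)w'\|\le\eta$.

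To prove (c), put $w^0=w$ and $w^{m+1}=\lambda w+(1-\lambda)T(1)w^m$. By induction, $w^m$ shadows $(c+m,H-m)$ and $\|w^m\|\le\|w\|$ for $m\le H$. Also
$$\|w^h-T(1)w^h\|\le\|w^h-w^{h+1}\|+2D\lambda\le2D\big((1-\lambda)^h+\lambda\big).$$
Choose $\lambda$ small and then $h$ large, and take $w'=w^h$.

**Step 3.** Choose $K$ with $(1-\theta)^{K-1}D^2\le\varepsilon^2$, and put $H_K=0$. For $j=K,\dots,1$, define
$$a_j=\max\{a(H_j),h\},\qquad b_j=b(a_j),\qquad H_{j-1}=b_j+H_j.$$
Let $N>\max\{K,b_1,\dots,b_K\}$, and suppose that the gaps between the $s_j$ are at least $N$. For $j\le K$ we construct $w_j$ shadowing $(s_j+i_j,H_j)$ for some $i_j\le b_j$.

Start with $w_1=T(a_1)v$ and $i_1=a_1$. Given $w_j$, note that $s_j+i_j\le s_{j+1}$. By (a) and (c), some $w$ shadows $(s_{j+1}+h,H_j-h)$ and satisfies $\|w\|\le\|w_j\|$ and $\|w-T(1)w\|\le\eta$. Choose $i_{j+1}\in[a_{j+1},b_{j+1}]$ satisfying (3.4). Both $w$ and $T(i_{j+1})v$ shadow $(s_{j+1}+i_{j+1},H_{j+1})$. Hence so does $w_{j+1}=(1-\theta)w+\theta T(i_{j+1})v$, and
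$$\|w_{j+1}\|^2\le(1-\theta)\|w_j\|^2+\theta\varepsilon^2 .$$
It follows that $\|w_K\|\le2\varepsilon$, and so
$$\|T(s_N)x\|\le\|T(s_K+i_K)x\|\le\rho+3\varepsilon.$$
Thus (R) holds, and Theorem 3.1 applies. □

**Remark 3.4.** (1) Theorem 3.3 removes from [12] the uniformity in both $x$ and $h$, and adds no hypothesis. It also applies to $L^p$, $1<p<\infty$, and improves the one-parameter case of [7].

(2) The left translation semigroup on $L^p(0,\infty)$ is asymptotically regular but not u.a.r. So the improvement is strict even in Hilbert space.

(3) Theorem 3.3 does not cover every space allowed in [1, 20].

Under further geometric assumptions we can identify (R) exactly.

**Theorem 3.5.** *Let $E$ be uniformly convex and uniformly smooth with Opial's condition, or reflexive and strictly convex with a weakly sequentially continuous duality mapping. For a nonexpansive semigroup on $C$ with $F\ne\emptyset$, the following are equivalent.*

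(i) *The semigroup is weakly asymptotically regular.*

(ii) *Every orbit converges weakly to a point of $F$.*

(iii) *For all constant $f$, all $x_0$ and all admissible parameters, (1.2) converges strongly to a point of $F$.*

(iv) *Both schemes converge.*

*Proof.* Lemma 2.4 gives (i) ⇔ (ii), and Theorem 3.1 gives (iii) ⇔ (iv) ⇔ (R).

Assume (R), and let $T(s_j)x\rightharpoonup v$ with $s_j\to\infty$. Pass to a subsequence whose gaps tend to infinity and along which $\|T(s_j)x-v\|$ converges. Then (3.1) gives $\lim\|T(s_j)x-Pv\|\le\lim\|T(s_j)x-v\|$. By Lemma 2.3(i), $v=Pv\in F$, and Lemma 2.4 yields (ii).

Now assume (ii), and let $Vv$ be the weak limit of $T(t)v$. Put $P=V$ in type (D). Otherwise put $P=Q$, the retraction of Lemma 2.5 for $T(1)$. Suppose that, for some $v,B,\varepsilon$, inequality (3.1) fails for every $N=n$, at $x^n\in B$ and times $s_{n,1}<\dots<s_{n,n}$. Extend these times so that $s_{n,j+1}-s_{n,j}\ge n$ for all $j$. For families indexed by $(j,n)$, we use $\operatorname{Lim}=\lim_j\lim_n$, both limits being along a fixed free ultrafilter.

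**Step 1.** We introduce a time-independent distance between sequences of orbits. A *train* is a sequence $Z=(Z_n)$ of the form
$$Z_n(t)=T(t-s_{n,l}-a)z_n,\qquad t\ge s_{n,l}+a,$$
where $l\in\mathbb N$, $a\in\mathbb R$ and $\{z_n\}\subset C$ is bounded. Points of $F$ are trains, and so are time shifts of trains. For $s\in\mathbb R$, put
$$Z[s]=(Z_n(s_{n,j}+s))_{j,n},\qquad y_Z(s)=\pi Z[s]\in C.$$
We call $y_Z$ the *profile* of $Z$.

The distance between two orbits is nonincreasing, and $s_{n,j}+s\le s_{n,j+1}+s'$ for any fixed $s,s'$ and large $n$. Hence $\lim_n\|Z_n(s_{n,j}+s)-Y_n(s_{n,j}+s)\|$ decreases, as $j\to\infty$, to a number
$$d(Z,Y)=|Z[s]-Y[s]|$$
which **does not depend on $s$**. Nonexpansiveness also gives
$$|Z[s+h]-T(h)w|\le|Z[s]-w|,\qquad w\in C,\ h\ge0.\tag{3.5}$$
Since distances to $Pv$ do not increase along orbits, the train $X_n(t)=T(t)x^n$ satisfies
$$d(X,Pv)\ge|X[0]-v|+\varepsilon.\tag{3.6}$$

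Given a bounded family $\xi=(\xi_{j,n})$ in $C$, a time $s$, finitely many trains $Y$ and $\delta>0$, there is a train $U$ such that
$$d(U,Y)\le|\xi-Y[s]|+\delta\quad\text{for each of these }Y.\tag{3.7}$$
Indeed, choose a large $l$ for which each $\lim_n\|\xi_{l,n}-Y_n(s_{n,l}+s)\|$ is at most the right side, and start $U_n$ from $\xi_{l,n}$ at time $s_{n,l}+s$.

Steps 2–5 prove that every profile is constant, with value in $F$. Fix a train $Z$ and write $y=y_Z$.

**Step 2.** We show that $y(s)$ converges weakly to one point $p\in F$ as $s\to\pm\infty$. Put $\tau(s)=|Z[s]-y(s)|$. By (3.5) and Lemma 2.3(i),
$$\tau(s+h)\le|Z[s+h]-T(h)y(s)|\le\tau(s).$$
So $\tau$ has a limit at $+\infty$, and the same lemma gives
$$\lim_{s\to\infty}\sup_{h\ge0}\|y(s+h)-T(h)y(s)\|=0.\tag{3.8}$$

Let $y(\sigma_i)\rightharpoonup w$, and let $\xi=(Z[\sigma_i])_i$, with the limit $\lim_i\operatorname{Lim}$. Then $\pi\xi=w$, and $|\xi-z|=d(Z,z)$ for $z\in F$. If $\sigma_i\to+\infty$, (3.8) gives $Vy(s)\to w$ as $s\to\infty$, so $w\in F$. If $\sigma_i\to-\infty$, then (3.5) and weak lower semicontinuity give
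$$|\xi-w|\ge\lim_i|Z[0]-T(-\sigma_i)w|\ge|Z[0]-Vw|=|\xi-Vw|,$$
so $w=Vw\in F$. In either case $w$ is the unique minimizer $p$ of $d(Z,\cdot)$ on $F$. This proves the claim.

Suppose that $y\not\equiv p$. Translate so that $p=0$, and put $R=d(Z,0)$. Then $\lim_{s\to\infty}\tau(s)<R$. By (3.8), after a time shift there is $c>0$ such that
$$\tau(0)<R-3c,\qquad\|y(h)-T(h)y(0)\|\le c\quad(h\ge0).\tag{3.9}$$
Let $\gamma=\gamma(R+1,c/4)$ be as in Lemma 2.3.

**Step 3.** We show that profiles can be averaged. For $g:\mathbb R\to C$ and $\nu\in\mathbb R$, write $(g,\nu)\in\mathcal P$ if, for every finite set of times and every $\delta>0$, some train $U$ satisfies $d(U,0)\le\nu+\delta$ and $\|y_U(s)-g(s)\|\le\delta$ at those times. Necessarily $\nu\ge0$. The pairs $(0,0)$ and $(y(\cdot-a),R)$ belong to $\mathcal P$.

Let $(g_1,\nu_1),(g_2,\nu_2)\in\mathcal P$ and $g=\frac12(g_1+g_2)$. Then:

(a) $(g,\frac12(\nu_1+\nu_2))\in\mathcal P$.

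(b) If $\nu_1=\nu_2=\nu\le R$ and $\|g_1(s_0)\|-\|g_2(s_0)\|\ge c/2$ for some $s_0$, then $(g,\nu-\gamma)\in\mathcal P$.

To see this, approximate the two pairs by trains $U_1,U_2$ at the given times and at $s_0$, which is arbitrary in (a). Apply (3.7) at time $s_0$ to $\xi=\frac12(U_1[s_0]+U_2[s_0])$ and the trains $U_1,U_2,0$. Since $d$ is independent of time, $U[s]$ is an approximate metric midpoint of $U_1[s]$ and $U_2[s]$ for every $s$. By Lemma 2.3(iii), $y_U(s)\to\frac12(y_{U_1}(s)+y_{U_2}(s))$ as $\delta\to0$. Finally, $d(U,0)\le|\xi|+\delta$. The triangle inequality now gives (a), and Lemma 2.3(ii) gives (b).

**Step 4.** We show that there are a power of two $K$ and a number $L$ such that
$$\Big\|\frac1K\sum_{i=1}^Ky(s-a_i)\Big\|\le\frac c2\quad\text{whenever } s\le a_1\text{ and }a_{i+1}-a_i\ge L.\tag{3.10}$$

For a train $U$, let $J_U(s)$ be the weak* limit of the family $J(U[s])$. We first prove that
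$$s\mapsto\langle y(s-a),J_U(s)\rangle\ \text{ is nondecreasing for every }a.\tag{3.11}$$
Let $s\le s'$, $\psi_s(w)=|U[s]-w|^2$ and $\theta=2^{-m}$. By Step 3(a), there is a train $Y$ with $d(Y,0)\le2\theta R$ whose profile is within $\theta^2$ of $\theta y(\cdot-a)$ at $s$ and $s'$. By (3.5), $\psi_{s'}(Y[s']_{j,n})\le\psi_s(Y[s]_{j,n})$. Take limits, using weak lower semicontinuity on the left and Lemma 2.2 on the right, to get
$$\psi_{s'}(\theta y(s'-a))\le\psi_s(\theta y(s-a))+o(\theta).$$
Since $\psi_{s'}(0)=\psi_s(0)$, (2.2) gives (3.11).

Choose a power of two $K$ such that
$$|\langle y(0),Jx-J(x-y(0)/K)\rangle|\le\gamma^2/4\qquad\text{for }\|x\|\le R+2.$$
Suppose that (3.10) fails for every $L\in\mathbb N$, at times $s^L,a_1^L,\dots,a_K^L$. By Step 3(a), there are trains $U_L$ with $d(U_L,0)\le R+1$ whose profiles are within $1/L$ of $K^{-1}\sum_iy(\cdot-a_i^L)$ at these times. For large $L$ we have $\|y_{U_L}(s^L)\|\ge c/4$. So Lemma 2.3(i), (2.1) and (3.11) give
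$$\frac{\gamma^2}2\le\langle y_{U_L}(s^L),J_{U_L}(s^L)\rangle\le\frac1K\sum_{i=1}^K\langle y(0),J_{U_L}(a_i^L)\rangle+\frac{R+1}L .$$
By Step 2, for each $i$ the family $(U_L[a_i^L])_L$, with the limit $\lim_L\operatorname{Lim}$, has weak limit $y(0)/K$. The last claim of Lemma 2.3(i) and the choice of $K$ give $\lim_L\langle y(0),J_{U_L}(a_i^L)\rangle\le\gamma^2/4$. This contradiction proves (3.10).

**Step 5.** We show that $y\not\equiv p$ is impossible, by a dyadic argument modelled on that of James [11]. Choose $m$ with $m\gamma>R$. By (3.9), infinitely many $j$ satisfy
$$\lim_n\|Z_n(s_{n,j})-y(0)\|<R-3c,\qquad\lim_n\|Z_n(s_{n,j})\|>R-c.$$
Select $2^mK$ of them, and then a suitable $n\ge L$. We obtain times $a_1<\dots<a_{2^mK}$ with gaps at least $L$ such that $\|Z_n(a_i)-y(0)\|\le R-3c$ and $\|Z_n(a_i)\|\ge R-c$. By (3.9),
$$\|Z_n(a_l)-y(a_l-a_i)\|\le R-2c,\qquad i\le l.$$
For an interval $I$ of indices, let $g_I$ be the average of $y(\cdot-a_i)$ over $i\in I$. Averaging the last inequality shows that $\|g_I(a_{\max I})\|\ge c$.

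Bisect the index set repeatedly, down to intervals of length $K$. We claim that $(g_I,R-e\gamma)\in\mathcal P$ for each resulting interval of length $2^eK$. For $e=0$ this is Step 3(a). If $I$ has left half $I'$ and right half $I''$, put $s_0=a_{\max I'}$. Then $\|g_{I'}(s_0)\|\ge c$, while (3.10) gives $\|g_{I''}(s_0)\|\le c/2$. So Step 3(b) completes the induction. For $e=m$ we get $R-m\gamma\ge0$, a contradiction.

**Step 6.** Every train $Z$ thus has a constant profile $p_Z\in F$. We show that $d(X,Pv)\le\rho:=|X[0]-v|$, contrary to (3.6).

In type (D), (3.5) and (2.3) give $\rho^r\ge\|p_X-T(h)v\|^r+d(X,p_X)^r$. Letting $h\to\infty$, we obtain
$$\rho^r\ge\|p_X-Vv\|^r+d(X,p_X)^r=d(X,Pv)^r.$$

In the uniformly smooth case, put $q=Qv$ and fix $\theta\in(0,1)$. Start with the train $Z^0=q$. Given $Z^i$, write $p_i=p_{Z^i}$. Obtain $Z^{i+1}$ from (3.7) with $\xi=(1-\theta)Z^i[0]+\theta v$, $s=0$, $\delta=\theta^2$ and the trains $X,q,p_i$. Then
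$$d(Z^{i+1},X)\le(1-\theta)d(Z^i,X)+\theta\rho+\theta^2.$$
Hence $\limsup_id(Z^i,X)\le\rho+\theta$, and $d(Z^i,q)$ and $p_i$ are bounded independently of $i$ and $\theta$. For $z\in\{p_i,q\}$, (2.1) and uniform smoothness give, uniformly in $i$,
$$d(Z^{i+1},z)^2\le(1-\theta)d(Z^i,z)^2+2\theta\operatorname{Lim}\langle v-z,J(Z^i[0]-z)\rangle+o(\theta).$$

For $z=p_i$ the pairing vanishes by Lemma 2.3(i). Also $d(Z^{i+1},p_{i+1})\le d(Z^{i+1},p_i)$. Therefore $\sup_id(Z^i,p_i)\to0$ as $\theta\to0$.

For $z=q$ the pairing is then at most $\langle v-q,J(p_i-q)\rangle+o(1)\le o(1)$, by Lemma 2.5. Therefore $\sup_id(Z^i,q)\to0$ as well. The triangle inequality now gives $d(X,q)\le\rho$.

This contradiction proves (R). □

**Remark 3.6.** (1) The translation group on $L^2(\mathbb R)$ is weakly asymptotically regular, but none of its nonzero orbits is asymptotically regular. So Theorem 3.5 does not follow from Theorem 3.3.

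(2) Theorem 3.5 applies to $\ell^2\oplus_2\ell^3$, which has no weakly sequentially continuous duality mapping, since (2.3) would require both $r=2$ and $r=3$. It also applies to the $\ell^2$-sum of the spaces $(\mathbb R^n,\|\cdot\|_n)$, $n\ge2$, which is not superreflexive.

(3) In every space of type (D), the proofs show that asymptotic regularity is sufficient, and weak asymptotic regularity necessary, for both schemes to converge. We do not know whether strict convexity can be omitted from Theorem 3.5. No necessity is claimed for the implicit scheme alone.
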